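# Identifying Linear Effects in Otherwise Nonparametric Causal Graphs through C-Factor Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Double machine learning (DML) has been extended to causal effects that a graph identifies nonparametrically. Its original targets, the coefficients of partially linear equations, often lie outside that class. We study graphs with hidden confounders over real-valued variables, in which *any* set of edges is linear with unknown coefficients and the other edges are unrestricted. For generic coefficients, we give a polynomial-time algorithm that decides which of them are determined by the C-factor constraints, the equality constraints that follow from marginalization and factorization. The algorithm is sound: for almost every small perturbation of any model with smooth, Gaussian-tailed mechanisms, the accepted coefficients are identified among all models with positive densities. It is complete for these constraints: every rejected coefficient can be changed without violating any of them. We do not claim that the changed value always arises from a second latent-variable model. We do prove that a rejected coefficient has no influence function at any smooth, Gaussian-tailed model, which rules out regular DML estimation of it.

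## 1 Introduction

Whether a causal effect can be computed from observational data depends on what is assumed about the mechanisms. If only the graph is assumed, complete algorithms settle the question (Tian and Pearl 2002; Huang and Valtorta 2006; Shpitser and Pearl 2006). For discrete variables, Jung, Tian, and Bareinboim (2021) showed that every effect identified in this way has an influence function (IF) and a DML estimator.

The leading examples of DML are of a different kind (Chernozhukov et al. 2018). They are partially linear regression and partially linear instrumental variables, where one effect is constant and the rest of the system is flexible. Linearity identifies quantities that the graph alone does not. It does so in several ways, including instruments, g-estimation (Robins 1994), and control functions (Newey, Powell, and Vella 1999).

Graphical criteria that use linearity mostly require it of every edge (Brito and Pearl 2002; Foygel, Draisma, and Drton 2012; Chen, Kumor, and Bareinboim 2017). The closest result to ours is by Tramontano, Drton, and Etesami (2024). They give a complete criterion when all edges are linear and the errors are generic. We know of no complete criterion for graphs that mix the two kinds of edges arbitrarily.

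The following examples show what happens in mixed graphs. We write $\Rightarrow$ for a linear edge and $\to$ for an unrestricted one.

**Example 1.** A dose $X$ has a constant effect $\theta$ on an outcome $Y$. A clinic policy $Z$ affects both the dose and a biomarker $M$, and a supplement $W$ shifts the biomarker:
$$Z\to X\Rightarrow Y,\qquad Z\to M\to Y,\qquad W\Rightarrow M,\qquad X\leftrightarrow Y\leftrightarrow M.$$
The policy is not a valid instrument, with or without conditioning on $M$. Nevertheless,
$$\iint p(m,x,t+\theta x\mid w,z)\,dx\,dw\quad\text{does not depend on } z. \tag{1}$$

**Example 2.** A dose has constant effects on an early and a late outcome:
$$X\Rightarrow Y_1,\qquad X\Rightarrow Y_2,\qquad Y_1\to M\to Y_2,\qquad Y_1\leftrightarrow X\leftrightarrow Y_2.$$
No observed variable is an instrument. Nevertheless,
$$\int p(x,s+\theta_1x)\,p(t+\theta_2x\mid x,s+\theta_1x,m)\,dx \tag{2}$$
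factors into a function of $s$ and a function of $(t,m)$.

All coefficients in both examples turn out to be generically identified. In Example 1, this relies on the linearity of an equation other than the one containing $\theta$. In Example 2, two unknown residuals act as instruments for each other once a mechanism has been divided out. A general criterion therefore cannot treat the equations separately.

Our contributions are as follows.

1. We extend the C-factor calculus to mixed graphs. For a generic coefficient matrix $\Lambda$, we compute in polynomial time an affine space $\mathcal F(\Lambda)$ of alternative matrices.
2. We prove that, for generic smooth mechanisms with Gaussian tails, the matrices compatible with the C-factor constraints form a dense subset of $\mathcal F(\Lambda)$.
3. We prove that, at every model with such smoothness and tails, a coefficient that varies over $\mathcal F(\Lambda)$ has no IF.

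Proofs are given in Appendix A.

## 2 Preliminaries

**Notations.** $G$ is an acyclic graph on $[n]=\{1,\dots,n\}$, numbered topologically, with directed and bidirected edges. The ends of a bidirected edge are *siblings*. The words *connected*, *adjacent* and *component* always refer to bidirected edges.

A *form* is a linear function on $\mathbb R^n$, and $V_j$ is the $j$th coordinate form. The *last variable* of a nonzero form is the largest index that it involves. A *function of* a space $E$ of forms is a function invariant under translation by vectors that $E$ annihilates. We write $\iota=\sqrt{-1}$.

**Partially Linear SCMs.** The parents of $j$ are split into linear parents $\mathrm{Lin}(j)$ and unrestricted parents $\mathrm{Np}(j)$. Each bidirected edge carries an independent latent variable, and $U_j$ collects those at $j$. A structural causal model (SCM) is given by
$$V_j=\sum_{k\in \mathrm{Lin}(j)}\lambda_{jk}V_k+R_j,\qquad R_j\sim p_j(\,\cdot\mid V_{\mathrm{Np}(j)},U_j). \tag{3}$$
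We also regard $R_j=V_j-\sum_k\lambda_{jk}V_k$ as a form. Primes mark objects defined from a second matrix $\Lambda'$.

An SCM is *positive* if every $p_j$ is a positive density. It is *regular* if $p_j(r\mid w,u)=\gamma(r)b_j(r,w,u)$, where $\gamma$ is the standard normal density, $b_j$ lies between two positive constants, and $b_j$ is $C^1$ in $(r,w)$ with bounded gradient.

**Generic Coefficients.** We call $\Lambda$ *generic* if every subfamily of $\{V_1,\dots,V_n,R_1,\dots,R_n\}$ has the largest rank that it attains as $\Lambda$ varies. This excludes a proper algebraic subset.

**Generic Mechanisms.** Mechanisms are infinite-dimensional, so we define "almost every" by a random perturbation, in the spirit of Hunt, Sauer, and Yorke (1992).

Fix a smooth, compactly supported $\kappa\ge0$ with $\kappa(0)>0$. A *term* $\tau$ consists of a connected set $T_\tau$ and functions $f_{\tau,j}(r,w)$ for $j\in T_\tau$. Each is the real or imaginary part of $\partial_r\{\kappa(r)e^{\iota(ar+b\cdot w)}\}$ with rational $a,b$. There are countably many terms.

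For each term, put new independent uniform signs on the edges of a spanning tree of $T_\tau$. Let $\sigma_{\tau,j}$ be the product of those at $j$. Given a regular SCM $M$, define $M_\alpha$ by
$$p_j^\alpha=p_j+\sum_{\tau:\,j\in T_\tau}\epsilon_\tau\,\alpha_{\tau,j}\,\sigma_{\tau,j}\,f_{\tau,j}. \tag{4}$$
Here $\alpha_{\tau,j}=\alpha_\tau$ if $j=\max T_\tau$, and $\alpha_{\tau,j}=1$ otherwise. The $\alpha_\tau$ are independent and uniform on $[-1,1]$.

The $\epsilon_\tau>0$ are any constants making $\sum_\tau\epsilon_\tau\|f_{\tau,j}/\gamma\|_{C^1}$ smaller than $\inf b_j$ for every $j$. Thus $M_\alpha$ is regular, has the same graph and coefficients as $M$, and can be arbitrarily close to $M$. Its observed law is $P_\alpha$.

**Semiparametric Theory.** An IF of a parameter $\psi$ at $M$ is a mean-zero $\phi\in L^2(P)$ such that $d\psi/dt=\mathbb E_P[\phi S]$ along every smooth path of positive SCMs through $M$ with observed score $S$. A regular asymptotically linear estimator requires one (van der Vaart 2000, Chap. 25).

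## 3 C-Factor Constraints in Partially Linear Graphs

For $T\subseteq[n]$, the *C-factor* of a positive SCM is
$$Q[T]=\mathbb E_U\prod_{j\in T}p_j(R_j\mid V_{\mathrm{Np}(j)},U_j).$$
Let $N_T$ be the span of the unrestricted parents of the vertices of $T$, and put
$$E_T=N_T+\mathrm{span}\{R_j:j\in T\},\qquad E_{T,j}=N_T+\mathrm{span}\{R_k:k\in T\setminus j\}.$$

**Definition 1 (Sink).** A vertex $j\in T$ is a *sink* of $T$ if $R_j\notin E_{T,j}$. A *direction* for $(T,j)$ is a vector $d$ annihilated by $E_{T,j}$ with $R_j(d)=1$.

With no linear edges, the sinks are the vertices without children in $T$. With only linear edges, every vertex is a sink.

**Lemma 1 (C-factor rules).** *In a positive SCM, $Q[T]$ is a function of $E_T$ and equals the product of the C-factors of the components of $T$. If $d$ is a direction for $(T,j)$, then*
$$\int Q[T](v+sd)\,ds=Q[T\setminus j](v). \tag{5}$$

A connected set $T$ is *intrinsic* if it contains every connected set whose sinks all lie in $T$. These are exactly the connected sets that the rules reach from $[n]$.

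**Definition 2 (C-factor constraints).** A law with positive density $p$ belongs to $\mathcal N(\Lambda)$ if each intrinsic $T$ has a positive function $Q[T]$ of $E_T$ such that, almost everywhere, $p=Q[[n]]$ and (5) holds for all sinks of intrinsic sets. Here $Q$ of a disconnected set means the product over its components.

Every positive SCM with coefficients $\Lambda$ has its law in $\mathcal N(\Lambda)$. With no linear edges, Definition 2 is the recursive factorization of the nested Markov model (Evans 2018; Richardson et al. 2023). Eqs. (1) and (2) are instances of it.

## 4 A Graphical Criterion

Vertices $i$ and $j$ are *linked*, written $i\sim j$, if some connected set contains both and has no sink outside $\{i,j\}$. The *hull* $H_i$ is the largest connected set whose only sink is $i$. These notions adapt dense connectivity (Evans 2021) to Definition 1.

**Definition 3 (Covered set).** A connected set $K$ with $H_i\subseteq K\subseteq[i]$ is *covered by $i$* if

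- **(C1)** every vertex outside $K$ that is adjacent to $K$ is linked to $i$; and
- **(C2)** $E_K=E_{H_i}+\mathrm{span}\{R_j:j\in K,\ j\sim i\}$.

The hull is covered, and unions of covered sets are covered. Hence there is a largest covered set $K_i$. With $L_i=\mathrm{span}\{V_k:k\in\mathrm{Lin}(i)\}$, define
$$\mathcal F(\Lambda)=\{\Lambda':\ R_i'-R_i\in L_i\cap E_{K_i}\ \text{ for all } i\}. \tag{6}$$

**Algorithm 1:** PL-ID$(G)$. For each vertex $i$:

1. For each $j$, start from the component of $i$ in $G$. Repeatedly delete a sink outside $\{i,j\}$ and keep the component of $i$. Declare $j\sim i$ if $j$ is in the final set. The run with $j=i$ gives $H_i$.
2. Let $K$ be the component of $i$ in $[i]$.
3. Delete $k\in K$ if it has a sibling outside $K$ that is not linked to $i$, or if $E_{\{k\}}$ is not contained in the right side of (C2). Keep the component of $i$, and repeat until nothing changes.
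4. **Accept** $\lambda_{ik}$ if $V_k\notin E_K+\mathrm{span}\{V_l:l\in \mathrm{Lin}(i)\setminus k\}$. Otherwise **reject** it.

**Proposition 1.** *For generic $\Lambda$, Algo. 1 depends only on $G$ and runs in polynomial time using bipartite matchings. It computes $K_i$, and it accepts exactly the coefficients that are constant on $\mathcal F(\Lambda)$.*

If all edges are linear, $K_i$ consists of the $j\le i$ whose closed bidirected neighborhood lies inside that of $i$. Eq. (6) is then the solution set of Tramontano, Drton, and Etesami (2024).

**Demonstration 1 (Algo. 1 for Example 1).** The residual $R_M$ involves $W$, so $M$ is a sink of $\{M,Y\}$ and $H_Y=\{Y\}$. The form $Z$ lies outside $\mathrm{span}\{M,R_Y,R_M,R_X\}$, so Line 3 deletes $M$ and $X$. Thus $\theta$ is accepted.

Now make the edge from $W$ to $M$ unrestricted. Then $H_Y=\{M,Y\}$, the set $\{M,X,Y\}$ is covered, and $\theta$ is rejected.

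**Demonstration 2 (Algo. 1 for Example 2).** The two outcomes are not linked. Line 3 therefore deletes $X$ for each of them, and both coefficients are accepted.

Now replace $Y_1\to M\to Y_2$ by $Y_1\to Y_2$. The relation $Y_1=R_{Y_1}+\theta_1R_X$ leaves $Y_2$ as the only sink of $\{X,Y_1,Y_2\}$. Both coefficients are rejected.

## 5 Soundness and Completeness

Soundness rests on a description of the frequencies that a model can produce.

**Definition 4 (Spectrum).** A connected set $T$ *carries* a form $\xi$ if
$$\xi=\sum_{j\in T}a_jR_j+\nu,\qquad \nu\in N_T, \tag{7}$$
with $a_j\ne0$ at every sink of $T$. The *spectrum* $\Xi(\Lambda)$ is the set of forms that have a carrier.

The spectrum is a continuous analogue of the tangent directions that Evans (2018) computes at the uniform distribution. The random signs in (4) are a version of the parity constructions of Shpitser and Pearl (2006) and Evans (2021).

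The first lemma below says that generic data reveal the spectrum. The second says that the spectrum determines the coefficients up to (6).

**Lemma 2 (Generic models reveal the spectrum).** *Let $M$ be regular with coefficients $\Lambda$. For almost every $\alpha$, every $\Lambda'$ with $P_\alpha\in\mathcal N(\Lambda')$ satisfies $\Xi(\Lambda)\subseteq\Xi(\Lambda')$.*

**Lemma 3 (Rigidity of the spectrum).** *Let $\Lambda$ be generic and $\Lambda'$ arbitrary. If $\Xi(\Lambda)\subseteq\Xi(\Lambda')$, then $\Lambda'\in\mathcal F(\Lambda)$.*

Together they give the following.

**Theorem 1 (Soundness).** *Let $M$ be a regular SCM with generic coefficients $\Lambda$. For almost every $\alpha$,*
$$\{\Lambda':P_\alpha\in\mathcal N(\Lambda')\}\subseteq\mathcal F(\Lambda).$$
*In particular, all positive SCMs on $G$ with law $P_\alpha$ agree on the accepted coefficients.*

The competing SCM need not be regular or close to $M$, and its coefficients need not be generic.

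**Theorem 2 (Completeness for the C-factor constraints).** *Let $\Lambda$ be generic. Then $\mathcal N(\Lambda')=\mathcal N(\Lambda)$ for every $\Lambda'$ in a dense open subset of $\mathcal F(\Lambda)$.*

**Corollary 1.** *For almost every $\alpha$ in Theorem 1, the following hold.*

1. *The C-factor constraints determine a continuous function of $\Lambda$ if and only if it is constant on $\mathcal F(\Lambda)$.*
2. *Suppose all coefficients are accepted. Let $D$ consist of $\mathbf Y$ and its ancestors after deleting $\mathbf X$. If every component of $D$ is intrinsic, then $P_{\mathbf x}(\mathbf y)$ is identified for almost every $\mathbf x$.*

With no linear edges, the condition in part 2 is the usual nonparametric one.

## 6 Influence Functions

Theorem 2 concerns equality constraints. Latent variables also impose inequalities, which might restrict a rejected coefficient further. They cannot make it regularly estimable.

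**Theorem 3 (No IF for rejected coefficients).** *Let $M$ be any regular SCM with generic coefficients, and let $\ell\in L_i\cap E_{K_i}$. Consider the path that replaces $R_i$ by $R_i+t\ell$ and keeps the densities $p_j$ fixed. Its observed score lies in the $L^2(P)$-closed span of the scores of paths of positive SCMs with $\Lambda$ fixed. Consequently, no rejected coefficient has an IF at $M$.*

## 7 Conclusion

For generic coefficients and generic regular mechanisms, Algo. 1 finds exactly the linear effects that the C-factor constraints determine, for any placement of linear edges (Thms. 1 and 2). The remaining coefficients have no IF at any regular model (Thm. 3).

Two questions remain open. We have not determined when inequality constraints narrow $\mathcal F(\Lambda)$. We have also not constructed estimators for the accepted coefficients. Integrals such as (1) range over the whole real line, so we expect root-$N$ estimation to need further overlap conditions.

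# A Proofs

## Basic Facts

**(F1)** The largest vertex of a set is a sink. A sink of $T$ is a sink of every subset of $T$ that contains it. Both statements are immediate.

**(F2)** In a representation (7), the coefficient at a sink is unique. Each non-sink occurs in some representation of $0$. A generic combination of these represents $0$ with $a_j\neq0$ exactly at the non-sinks. So if $T$ carries $\xi$, all the $a_j$ can be taken nonzero. Also, $\max T$ is then the last variable of $\xi$.

**(F3)** The components of $[m]$ are intrinsic, by (F1). If $T$ is intrinsic and $k$ is a sink, the components of $T\setminus k$ are intrinsic. Indeed, a connected set with its sinks in such a component lies in $T$, and it avoids $k$ by (F1).

Conversely, every connected proper superset of an intrinsic $T$ has a sink outside $T$. So $T$ is reached from a component of $G$ by a *route*, in which each step deletes a sink and keeps one component.

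**(F4)** Let an intrinsic $T$ contain linked vertices $i,j$, and let $k\notin\{i,j\}$ be a sink. Then $i$ and $j$ lie in one component of $T\setminus k$, because the set that links them lies in $T$ and avoids $k$. Also $H_i\subseteq T$.

**(F5)** Let $T$ be intrinsic and contain the last variable of $\xi\in E_T$. Then every carrier $S$ of $\xi$ lies in $T$. To see this, note that $S\cup T$ is connected. A sink of it in $S\setminus T$ would have a nonzero coefficient through $S$ and a zero coefficient through $T$, contradicting (F2).

The union of all connected supersets of $S$ with sinks in $S$ is intrinsic and carries $\xi$. Hence each $\xi\in\Xi(\Lambda)$ has exactly one intrinsic carrier.

**(F6)** Let $P\in\mathcal N(\Lambda)$, and let the components of $S$ be intrinsic. Then (5) holds for every sink of $S$, since the other components are constant along the direction. Integrating out last coordinates gives $Q[S\cap[j]]$, and each component $C$ satisfies
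$$Q[C]=\prod_{j\in C}\frac{Q[S\cap[j]]}{Q[S\cap[j-1]]}. \tag{A.1}$$
This is the formula of Tian and Pearl (2002). By (F3), $P$ and $\Lambda$ determine all intrinsic C-factors.

## Proofs for Lemma 1, Proposition 1 and Corollary 1

*Lemma 1.* The first claim holds by definition. The second holds because different components use independent latents. Translation along $d$ changes only the first argument of $p_j$, which integrates to one. □

*Proposition 1.* Scale each of the $2n$ forms by its own indeterminate. The nonzero entries are then algebraically independent. So the generic rank of a subfamily is the size of a maximum matching between its forms and the coordinates they involve (Edmonds 1967). Every test in the algorithm is a rank or connectivity test, and there are polynomially many.

By (F1), Line 1 preserves every connected set that contains $i$ and has its sinks in $\{i,j\}$, and it stops at such a set. Line 3 preserves every covered set and stops at a covered set. Line 4 rejects exactly when some $\ell\in L_i\cap E_{K_i}$ involves $V_k$. □

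*Corollary 1.* Part 1 follows from Theorems 1 and 2. Part 2 follows from (F6), because $P_{\mathbf x}(\mathbf y)$ is a margin of $Q[D]$. □

## The Structure of Covered Sets

For a set $K$ covered by $i$, write $J=\{j\in K:j\sim i\}$, $B=K\setminus J$ and $\bar T=T\cup K$. Note that $H_i\subseteq J$.

**Lemma A.1.** *Let $K$ be covered by $i$, and let $T\ni i$ be intrinsic.*

1. *$\bar T$ is intrinsic, the forms $R_j$ for $j\in J\setminus T$ are independent modulo $E_T$, and together with $E_T$ they span $E_{\bar T}$.*
2. *No sink of $T$ lies in $B$. A sink of $T$ that equals $i$ or lies outside $K$ is a sink of $\bar T$.*
3. *Let $k\neq i$ be a sink of $T$, and let $T^*$ be the component of $i$ in $T\setminus k$. Every other component is either* inner *(contained in $B$) or* outer *(disjoint from $K$ and not adjacent to $K$). If $k\in K$, there is no outer component and $\overline{T^*}=\bar T$. If $k\notin K$, the components of $\bar T\setminus k$ are $\overline{T^*}$ and the outer components.*

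*Proof.* We induct along a route to $T$. Part 1 holds for the component of $i$ in $G$, which contains $K$. Assume part 1 for $T$.

*Part 2.* Let $k$ be a sink of $T$, and put $A=E_{T,k}+\mathrm{span}\{R_j:j\in J\setminus T\}$. By part 1, $R_k\notin A$.

If $k\notin J$, then (C2) and $H_i\subseteq T\setminus k$ give $E_K\subseteq A$. Hence $k\notin K$ and $E_{\bar T,k}\subseteq A$.

If $k=i$, restrict (C2) to forms that do not involve $V_i$. This gives $E_{K,i}\subseteq A$, and again $E_{\bar T,i}\subseteq A$.

*Part 3.* By (F4), another component $C$ contains no vertex linked to $i$. By (C1), no vertex of $C\setminus K$ is adjacent to $K$. Since $C$ is connected, it is inner or outer. Every component is adjacent to $k$, so outer components require $k\notin K$. The remaining claims follow because $K$ is connected.

*Part 1 for $T^*$.* The set $\overline{T^*}$ is intrinsic by part 3 and (F3). Spanning follows from (C2) and $H_i\subseteq T^*$. The set $J\setminus T^*$ is $J\setminus T$, with $k$ added if $k\in J$. Independence follows from $E_{T^*}\subseteq E_{T,k}$. □

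## Proof for Lemma 3

**Step 1: the spectra are equal.** There is an additive map $\chi$ from the Boolean algebra generated by linear subspaces to $\mathbb Z[x]$, with $\chi(E)=x^{\dim E}$ (Ehrenborg and Readdy 1998). Order polynomials by their values at large $x$.

A nonempty member of this algebra is a finite disjoint union of sets of the form "subspace minus finitely many proper subspaces". Each of these has a monic polynomial. Hence $\chi$ is strictly increasing under strict inclusion.

Fix $m$. Let $T$ be $\Lambda$-intrinsic with $\max T=m$. Let $A\ni m$ be a set of vertices that are sinks of $T$ under both matrices. Define $\Xi(T,A)$ as the set of forms with a $\Lambda$-carrier $S$ satisfying $A\subseteq S\subseteq T$, and define $\Xi'(T,A)$ in the same way for $\Lambda'$. We claim that
$$\chi(\Xi'(T,A))\le\chi(\Xi(T,A)). \tag{A.2}$$

We induct on $|T\setminus A|$. The right side has degree $r=\dim E_T$. If $\dim E'_T<r$, the inequality is strict. Otherwise $\dim E'_T=r$ by genericity, and every $\Lambda$-sink is a $\Lambda'$-sink, since $\dim E'_{T,j}\le\dim E_{T,j}$. There are then two cases.

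- *Some $\Lambda$-sink $j$ lies outside $A$.* Splitting by whether its coefficient vanishes gives
$$\Xi(T,A)=\Xi(T,A\cup j)\ \sqcup\ \Xi(T^*,A),$$
where $T^*$ is the component of $m$ in $T\setminus j$. The last set is omitted if $A\not\subseteq T^*$. The same split holds for $\Lambda'$, so induction applies.
- *$A$ contains all $\Lambda$-sinks.* Call $T$ a leaf. Then $\Xi(T,A)$ is the set of forms carried by $T$, with polynomial $x^{r-|A|}(x-1)^{|A|}$. The set $\Xi'(T,A)$ lies inside the set of forms in $E'_T$ with nonzero coefficients on $A$, which has the same polynomial.

This proves (A.2). Start the recursion at the component of $m$ in $[m]$, with $A=\{m\}$. The two sets are then the parts of the spectra with last variable $m$. The assumed inclusion forces equality at the start, and therefore at every stage. So $\Xi(\Lambda)=\Xi(\Lambda')=:\Xi$.

By (F5), every $\Lambda$-intrinsic set with maximum $m$ is a leaf. Equality at the leaves gives:

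> **(R)** If $F$ is $\Lambda$-intrinsic, $\nu\in N_F$, and $a_j\neq0$ at every $\Lambda$-sink of $F$, then $\sum_{j\in F}a_jR'_j+\nu\in\Xi$.

**Step 2: translation invariance.** Put $\ell_i=R'_i-R_i$. Let $\Xi_i$ be the set of forms in $\Xi$ with last variable $i$ and $V_i$-coefficient one.

If $S$ carries $R_i+\zeta\in\Xi_i$, it carries $R_i+t\zeta$ for all $t\ne0$. So $\Xi_i$ is invariant under dilations about $R_i$, and likewise about $R'_i$. Dilating by $t$ about the first point and by $1/t$ about the second translates by $(1-1/t)\ell_i$. Hence
$$\Xi_i+\mathbb R\ell_i=\Xi_i\qquad\text{for every } i. \tag{A.3}$$

Let $K(i)$ be the $\Lambda$-intrinsic carrier of $R'_i$. It satisfies $H_i\subseteq K(i)\subseteq[i]$. We show by induction on $i$ that $K(i)$ is covered by $i$. This gives $\ell_i\in E_{K_i}$ and proves the lemma.

Write $K=K(i)$ and $\ell=\ell_i$. Unless marked otherwise, sinks and carriers refer to $\Lambda$.

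**Step 3: condition (C2).** For $\xi\in R_i+E_{K,i}$, the set $K$ carries $\xi+t\ell$ for large $t$. By (A.3), $R_i+E_{K,i}\subseteq\Xi$.

We show by induction on $|T|$ that (C2) holds for every intrinsic $T$ with $\max T=i$ and $R_i+E_{T,i}\subseteq\Xi$. If $i$ is the only sink, then $T=H_i$.

Otherwise let $j\neq i$ be a sink, and let $T^*$ be the component of $i$ in $T\setminus j$. A carrier of $R_i+R_j$ lies in $T$ by (F5). By (F2), it contains $j$ and has no sink outside $\{i,j\}$. So $j\sim i$.

Any form in $(R_i+E_{T,i})\cap E_{T,j}$ has a carrier inside $T$. That carrier avoids $j$ by (F2), so it lies in $T^*$. These forms span $E_{T,j}$. Therefore $E_T=E_{T^*}+\mathbb RR_j$, and the induction hypothesis applies to $T^*$.

**Step 4: condition (C1) for earlier vertices.** Let $z<i$ lie outside $K$ and be adjacent to it. Then $K\cup z$ carries $R_i+\ell+R_z$. By (A.3), $R_i+R_z$ has a carrier $S$. If $z\in S$, then $z\sim i$ by (F2).

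Suppose $z\notin S$. In the connected set $K\cup S\cup z$, compare the representation $R_i+R_z$ with the one through $S$. By (F2), neither $z$ nor any vertex of $S\setminus i$ is a sink. All sinks then lie in the intrinsic set $K$. This forces $z\in K$, a contradiction.

**Step 5: condition (C1) for later vertices.** Let $z>i$ be adjacent to $K$. Choose a $\Lambda'$-carrier $K'$ of $R_i$, and write
$$R_i=\sum_{m\in K'}a_mR'_m+\nu,\qquad \nu\in N_{K'},\quad a_i=1,\quad\text{all }a_m\neq0. \tag{A.4}$$
Start from the component of $i$ in $G$. Repeatedly delete a sink outside $K'\cup z$ and keep the component containing $K'$. We claim that $z$ is never lost.

Suppose it is lost in a step from $T$ to $T^*$. Each $K(m)$ with $m\in K'\setminus i$ is covered by $m$, by induction. Repeated use of Lemma A.1(1) shows that
$$\tilde T=T^*\cup\bigcup_{m\in K'\setminus i}K(m)$$
is intrinsic. By (A.4), $R'_i\in E_{\tilde T}$, so $K\subseteq\tilde T$ by (F5).

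Thus $z$ is adjacent to $\tilde T$. It is not adjacent to $T^*$, so it is adjacent to some $K(m)$. Since $z>m$, condition (C1) gives $z\sim m$. This contradicts (F4) and proves the claim.

The process therefore ends at an intrinsic $F\supseteq K'\cup z$ whose sinks lie in $K'\cup z$. By (R) and (A.4), $R'_z+R_i\in\Xi$. By (A.3) for the vertex $z$, the form $R_z+R_i$ has a carrier $S\ni z$. If $i\in S$, then $z\sim i$.

Suppose $i\notin S$. Then $R_i\in E_S$, and $E_S$ does not depend on row $i$ of $\Lambda$. Genericity gives $L_i\subseteq E_S$, so $R_i+\ell\in E_S$. Apply (F2) twice in the connected set $S\cup K$:

- The two representations of $R_z+R_i$ exclude sinks in $S\setminus z$.
- The representations of $R_i+\ell$ through $K$ and through $S$ exclude sinks in $K\setminus S$.

So $z\sim i$ in this case too. □

## Proof for Lemma 2

Let $D$ be the number of linear edges. Fix $m$, and fix all $\alpha_\tau$ with $\max T_\tau<m$. We treat the forms with last variable $m$.

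**Step 1: dependence on $\alpha$.** Expand a C-factor of $M_\alpha$ using (4). The signs of a term average to zero unless the term is used at all of its vertices or at none. So the law of the first $m-1$ variables is fixed. The conditional density $c^\alpha$ of $V_m$ given them is affine in the $\alpha_\tau$ with $\max T_\tau=m$. Its slopes are positive multiples of
$$g_\tau=\prod_{j\in T_\tau}f_{\tau,j}\cdot\frac{Q[[m]\setminus T_\tau]}{Q[[m-1]]}.$$
The functions $c^\alpha$ and $g_\tau$ are bounded and $C^1$, with polynomially bounded gradients.

**Step 2: a linear constraint.** Suppose that this fixed law satisfies the constraints for $\Lambda'_0$. Suppose also that some $\xi\in\Xi(\Lambda)\setminus\Xi(\Lambda'_0)$ has last variable $m$.

Work under $\Lambda'_0$, and let $T_0$ be the component of $m$ in $[m]$. While $\xi\in E'_{T_r}$, some sink $j_r\ne m$ has coefficient zero, since $T_r$ does not carry $\xi$. Choose a direction $d_r$ for it, so that $\xi(d_r)=0$. Let $T_{r+1}$ be the component of $m$ in $T_r\setminus j_r$.

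The process ends with $\xi\notin E'_{T_l}$. Choose $e$ annihilated by $E'_{T_l}$ with $\xi(e)=1$.

Let $\Pi_r$ average a function along $d_r$ with weight proportional to $Q'[T_r\setminus m]$. By (F6), the fixed law determines this weight. Put
$$\Pi=\Pi_{l-1}\cdots\Pi_0,\qquad \Psi f(v)=\Pi f(v+e)-\Pi f(v).$$
If $P_\alpha\in\mathcal N(\Lambda'_0)$, then (5) shows that $\Pi_r$ maps $Q'[T_r]/Q'[T_r\setminus m]$ to the same ratio for $T_{r+1}$. The first ratio is $c^\alpha$, and the last is a function of $E'_{T_l}$. Hence $\Psi c^\alpha=0$.

**Step 3: smooth dependence on $\Lambda'$.** Partition the matrices into finitely many classes according to the ranks of all subfamilies of the $2n$ forms. Sinks and routes are constant on each class. By Cramer's rule, all directions and the vector $e$ extend to smooth functions of $\Lambda'$ near $\Lambda'_0$. These extensions remain valid within the class of $\Lambda'_0$.

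Consider positive $C^1$ functions $F(v,\Lambda')$ with $\log F=-q_{\Lambda'}(v)+O(1)$ and with a polynomially bounded gradient of $\log F$. Here $q_{\Lambda'}$ is a quadratic form that depends smoothly on $\Lambda'$. The fixed density is such a function.

This family is closed under products and ratios. After shrinking the neighborhood, it is also closed under integration along $d$, provided $q_{\Lambda'_0}(d)>0$. The reason is that the normalized integrand is within constant factors of a normal density whose mean is linear in $v$. For the same reason, the associated average preserves bounded $C^1$ functions with polynomially bounded gradients.

To check that $q(d)>0$, we show along routes that each intrinsic $C\subseteq[m-1]$ has quadratic part $\sum_{j\in C}z_j^2$ at $\Lambda'_0$. Here $z_j\in E'_{C\cap[j]}$ has last variable $j$.

Suppose $Q'[S]$ has quadratic part $\sum_{j\in S}z_j^2$, where $z_j$ has last variable $j$. This holds for $S=[m-1]$. The $j$th ratio in (A.1) then has quadratic part $z_j^2$. It is a function of $E'_{C\cap[j]}$, so $z_j$ lies in that space. This gives the claim for each component $C$ of $S$.

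If $d$ is a direction for $(C,k)$, then $z_j(d)=0$ for $j<k$ and $z_k(d)\ne0$. Thus $q(d)>0$. Integration along $d$ leaves a sum of squares of forms spanning $\{z\in\mathrm{span}(z_j):z(d)=0\}$. The last variables occurring in that space are $C\setminus k$. A Cholesky factorization continues the induction with $S=C\setminus k$.

Consequently, $\Psi c^\alpha(v)$ and $\Psi g_\tau(v)$ are $C^1$ in $(v,\Lambda')$ for $\Lambda'$ near $\Lambda'_0$.

**Step 4: the constraint has infinite rank.** Choose a $\Lambda$-carrier $T$ of $\xi$. Write $\xi=\sum_{j\in T}(a_jR_j+\nu_j)$ with $a_j\neq0$ and $\nu_j\in N_{\{j\}}$. Define
$$h_t=e^{\iota t\xi}\prod_{j\in T}\Big(\kappa+\frac{\kappa'}{\iota ta_j}\Big)(R_j)\cdot\frac{Q[[m]\setminus T]}{Q[[m-1]]}.$$
Each $h_t$ is a bounded pointwise limit of complex linear combinations of the $g_\tau$. Also $h_t=e^{\iota t\xi}(h+O(1/t))$ uniformly, where $h\ge0$ is bounded and continuous with $h(0)>0$.

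Since $\xi(d_r)=0$, multiplication by $e^{\iota t\xi}$ commutes with $\Pi$. For odd multiples $t$ of $\pi$,
$$\Psi h_t(v)=-e^{\iota t\xi(v)}\{\Pi h(v+e)+\Pi h(v)+O(1/t)\}.$$
On a ball around $0$, these functions tend weakly to zero in $L^2$, while their norms stay bounded away from zero. They cannot lie in a finite-dimensional space. So the $\Psi g_\tau$ span an infinite-dimensional space.

**Step 5: counting dimensions.** Choose $D+1$ terms and $D+1$ points such that the matrix of values $\Psi g_\tau(v)$ is invertible at $\Lambda'_0$. It remains invertible on a neighborhood $O\subseteq\mathbb R^D$.

Fix all other coordinates of $\alpha$. The equation $\Psi c^\alpha=0$ expresses the $D+1$ chosen coordinates as a $C^1$ function of $\Lambda'\in O$. The image of this function has measure zero. Almost surely, then, $P_\alpha\notin\mathcal N(\Lambda')$ for every $\Lambda'\in O$ in the class of $\Lambda'_0$.

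Countably many such relative neighborhoods cover all the matrices considered in Step 2. Finally, integrate over the coordinates fixed at the start and take a union over $m$. Fubini's theorem applies because, by (F6), the exceptional set is a projection of a Borel set and is therefore measurable. □

## Proof for Theorem 2

**Reduction to one row.** Pass from $\Lambda$ to $\Lambda'\in\mathcal F(\Lambda)$ by changing rows in the order $n,n-1,\dots,1$. All intermediate matrices are generic for $\Lambda'$ in a Zariski-open subset of $\mathcal F(\Lambda)$ that contains $\Lambda$.

Generic matrices have the same sinks, intrinsic sets, links and sets $K_i$. Moreover, $E_{K_i,i}$ depends only on the rows before $i$. So it suffices to treat two generic matrices that differ only in row $i$, with $R'_i-R_i\in E_{K,i}$ and $K=K_i$. By symmetry, we need only prove $\mathcal N(\Lambda)\subseteq\mathcal N(\Lambda')$.

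**Construction.** Let $Q$ witness $P\in\mathcal N(\Lambda)$. We use Lemma A.1 under $\Lambda'$. For intrinsic $T\not\ni i$, put $Q'[T]=Q[T]$.

For intrinsic $T\ni i$, the components of $B\setminus T$ are the inner components discarded along a route to $T$, so they are intrinsic. Choose vectors $d_j$, $j\in J\setminus T$, annihilated by $E'_T$ and with $\det(R_j(d_k))=1$. Put
$$Q'[T](v)=\int\frac{Q[\bar T]}{Q[B\setminus T]}\Big(v+\sum_{j\in J\setminus T}s_jd_j\Big)\,ds. \tag{A.5}$$
The integrand is a function of $E_{\bar T}=E'_{\bar T}$. By Lemma A.1(1), the integral does not depend on the choice of vectors and is a function of $E'_T$.

The components of $G$ keep their C-factors, so their product is still $p$. It remains to verify (5) for a sink $k$ of an intrinsic $T\ni i$. All integrands are positive, so integrals may be interchanged. If $k=i$ or $k\notin K$, a direction for $(\bar T,k)$ serves under both matrices, and $Q[B\setminus T]$ is constant along it.

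*Case $k\notin K$.* Integrating $Q[\bar T]$ along this direction gives $Q[\overline{T^*}]$ times the factors of the outer components. Also, $Q[B\setminus T^*]$ equals $Q[B\setminus T]$ times the factors of the inner components. All these component factors are functions of $E'_T$, so they can be taken outside (A.5). The result is $Q'[T^*]\prod_CQ[C]$, the product being over the other components $C$ of $T\setminus k$. This is (5).

*Case $k\in J\setminus i$.* Here $\overline{T^*}=\bar T$. Adding a direction for $(T,k)$ to the $d_j$ gives a valid choice of vectors for $T^*$. The factors of the inner components are constant along all these vectors. The result is again $Q'[T^*]\prod_CQ[C]$.

*Case $k=i$.* Integration replaces $Q[\bar T]$ by $Q[\bar T\setminus i]$ in (A.5). We must show that the remaining integral equals $Q[T\setminus i]$.

Take a route $T_0\supset\dots\supset T_l=T$ with deleted sinks $k_r$, and put
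$$S_r=(\bar T\cap T_r)\setminus i,\qquad G_r=\frac{Q[S_r]}{Q[(B\cap T_r)\setminus T]}.$$
The set $S_{r+1}$ is obtained from $S_r$ by deleting $k_r$, if $k_r\in J$, and then deleting the inner components of that step. By (F1) and (F3), all components of each $S_r$ are intrinsic.

If $k_r\notin J$, then $G_{r+1}=G_r$. If $k_r\in J$, then (F6) shows that $G_{r+1}$ is the integral of $G_r$ along a $\Lambda'$-direction for $(T_r,k_r)$. These directions are annihilated by $E'_T$, and their matrix against the $R_{k_r}$ is unitriangular. They are thus a valid choice in (A.5). Since
$$G_0=\frac{Q[\bar T\setminus i]}{Q[B\setminus T]}\qquad\text{and}\qquad G_l=Q[T\setminus i],$$
the claim follows.

Finally, (5) at $k=\max T$ shows by induction on $|T|$ that each $Q'[T]$ is finite almost everywhere. □

## Proof for Theorem 3

Write $K=K_i$. Let $\mathcal T$ be the closed complex span of the scores of paths with $\Lambda$ fixed. For a connected set $T\ni i$ and functions $f_j(r,w,u)$ with $|f_j|\le C\gamma(r)$, define
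$$S(T,f)=\frac1p\,\mathbb E_U\Big[\prod_{j\in T}f_j\prod_{j\notin T}p_j\Big].$$

**Step 1: $S(T,f)\in\mathcal T$ if $\int f_j\,dr=0$ at every sink.** First suppose that all the $f_j$ are real and have integral zero. Take tree signs as in (4). Add $\epsilon\sigma_jf_j$ to $p_j$ for $j\in T\setminus i$, and add $t\sigma_if_i$ to $p_i$. For small $\epsilon$ and $t$, this is a positive SCM with density $p\{1+t\epsilon^{|T|-1}S(T,f)\}$. At $t=0$ it has the same coefficients and C-factors as $M$, and we identify it with $M$. Complex $f_j$ follow by linearity.

In general, (F2) gives a relation $\sum_{j\in T}(a_jR_j+\nu_j)=0$, with $\nu_j\in N_{\{j\}}$ and $a_j\neq0$ exactly at the non-sinks. Multiply each $f_j$ by $e^{\iota s(a_jr+\nu_j)}$. The product is unchanged, and the sinks keep integral zero.

At each non-sink, the integral tends to zero as $s\to\infty$, by the Riemann–Lebesgue lemma. Subtract that integral times $\gamma$, apply the first case, and pass to the limit by dominated convergence.

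**Step 2: mechanisms linked to $i$ can be replaced.** Let $A\not\ni i$ be a set of vertices linked to $i$, and let $\tilde p_j\le C\gamma$ be mechanisms for $j\in A$. Let $g_i(r)$ have integral zero with $|g_i|\le C\gamma$, and let $\nu\in N_{H_i}$. Then
$$\frac{e^{\iota\nu}g_i(R_i)}p\,\mathbb E_U\Big[\prod_{j\in A}\tilde p_j\prod_{j\notin A\cup i}p_j\Big]\in\mathcal T. \tag{A.6}$$
To see this, expand $\tilde p_j=p_j+(\tilde p_j-p_j)$. For the summand with differences on $A_0\subseteq A$, let $T$ be the union of $H_i$ and sets linking $i$ to each member of $A_0$. Its sinks lie in $A_0\cup i$. Distribute $e^{\iota\nu}$ over the vertices of $H_i$ as functions of their unrestricted parents, and apply Step 1.

**Step 3: a dense family.** Let $A$ consist of $J\setminus i$ and the vertices outside $K$ that are adjacent to $K$. By (C1), all of them are linked to $i$.

Fix a value $u$ of all latents touching $K$. For $j\in J\setminus i$, take $\tilde p_j$ to be a density $g_j(r)$. For the other members of $A$, freeze those latents at $u$. Let $Q_u$ be the resulting C-factor of $[n]\setminus K$. The latents of $B$ now occur in no other factor, so (A.6) becomes
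$$\rho_u\,e^{\iota\nu}\prod_{j\in J}\frac{g_j}{\gamma}(R_j),\qquad \rho_u=\frac{Q[B]\,Q_u\prod_{j\in J}\gamma(R_j)}p.$$
By linearity, the $g_j/\gamma$ with $j\ne i$ may be arbitrary bounded functions.

Regularity makes $\rho_u$ bounded and makes $p$ comparable to $\Gamma=\prod_j\gamma(R_j)$. Under $\Gamma$, the residual $R_i$ is independent of the earlier variables. By (C2) and uniqueness of Fourier transforms, $\rho_uF\in\mathcal T$ for every $F\in L^2(\Gamma)$ that is a function of $E_K$ and has $\Gamma$-mean zero given $V_1,\dots,V_{i-1}$.

**Step 4: the score.** Conditioning on the latents touching $K$, the score of the path in the theorem is $\int\rho_uF_u\,dP(u)$, where
$$F_u=\frac{\ell\cdot\partial_rp_i\prod_{j\in K\setminus i}p_j}{Q[B]\prod_{j\in J}\gamma(R_j)}.$$
This is a function of $E_K$. Its conditional mean is zero because $\int\partial_rp_i\,dr=0$. It is bounded by $C|\ell|(1+|R_i|)$ uniformly in $u$. By Step 3, the score lies in $\mathcal T$.

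If $\lambda_{ik}$ is rejected, some $\ell\in L_i\cap E_K$ involves $V_k$. An IF for $\lambda_{ik}$ would be orthogonal to $\mathcal T$ and would have a nonzero inner product with this score. That is impossible. □
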